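# Delay Margins of Model-Based Event-Triggered Synchronization and the Prime Factors of the Number of Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the synchronization protocol of Garcia, Cao and Casbeer, each agent feeds back its own state against open-loop models of its neighbors, which are refreshed by delayed, time-stamped measurements. Their triggering rule requires a small delay. This paper asks whether a better transmission rule can remove that requirement. The agents are controllable and exponentially unstable, and the graph is connected, undirected and unweighted. The local loops are stable and run continuously, transmissions are decided on a periodic clock, and delays are real-valued and time-varying. Suppose that each agent can store and later send a fixed number, at least four, of its own measurements. Then the delay margin is infinite if and only if every prime factor of the number of spanning trees divides the degree of some vertex. On such graphs, one gain and one schedule give exponential synchronization under all bounded delays, with $O(\log t)$ broadcasts up to time $t$. On every other graph, all rules fail beyond a finite delay, and all rules need a positive broadcast rate at any positive delay bound. With less storage, or none, the same alternative is decided by an averaging game on the graph.

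## I. Introduction

Event-triggered control lets the agents of a network decide when information is worth transmitting [4]. For agents with general linear dynamics, Garcia, Cao and Casbeer [1] proposed a protocol with two distinctive features. Each agent compares its *true* state with decoupled models of its neighbors. In addition, a delayed measurement is propagated from its time stamp to the present before it is used. They obtain bounded disagreement when the delay is small enough.

Related conditions cover directed graphs [2], unreliable links [3] and asynchronous sampling [5]. They are sufficient conditions for a given transmission mechanism. Arbitrary bounded delays can be tolerated by single integrators [6]. Known constant delays can be compensated on acyclic graphs when the agents exchange predictions [7]. For a single control loop, unknown delays are known to erode the information carried by event times [8]. None of these results says whether the delay restriction in [1] comes from the trigger or from the control law.

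We keep the control law and optimize over its gain and over all transmission rules. The answer depends on the following property of the graph.

> **(P)** Every prime factor of the number of spanning trees divides the degree of some vertex.

Trees satisfy (P), and complete graphs on three or more vertices do not. A ring satisfies (P) exactly when its length is a power of two. For exponentially unstable agents in the setting of Section II, we prove the following.

1. The delay margin is infinite exactly when a certain averaging game on the graph can be won. With four or more stored measurements per agent, this happens exactly under (P).
2. If the game can be won, a gain with fast enough local loops and $O(\log t)$ broadcasts suffice. No bound on the delay needs to be known.
3. Otherwise, the margin is $O(\omega^{-1}\log(2+1/(\omega h)))$, where $\omega$ is the growth rate of an agent and $h$ is the clock period. This holds for all locally stabilizing gains and all rules, even centralized and noncausal ones. As $h\to0$, first-order agents with five stored measurements attain this order.

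The game is an asynchronous relaxation in the sense of [9], [10]. The separation of local tracking from a discrete consensus iteration also appears in [11]. The closest arithmetic result is that of Shi, Li, Johansson and Johansson [12]: symmetric pairwise gossip can terminate exactly when the number of nodes is a power of two. If edge weights may be chosen freely at every step, all connected undirected graphs allow finite-time consensus [13]. The limits proved here therefore concern the fixed control law of [1], and not every conceivable protocol.

Section II states the problem and Section III solves the game. Sections IV and V treat the two sides of the alternative. Section VI gives examples and Section VII concludes.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a simple, connected, undirected graph on $N\ge2$ vertices. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. Let $\mathcal L$ be the Laplacian and $\tau$ the number of spanning trees, and put
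$$\Delta=\prod_iN_i,\qquad (Wy)_i=\frac1{N_i}\sum_{j\in\mathcal N_i}y_j .$$
Property (P) says that $\tau$ is invertible in the ring $\mathbb Z[1/\Delta]$. The next lemma is standard in the theory of the critical group [14].

**Lemma 1.**

(i) If a prime $p$ divides $\tau$, there is an integer vector $\phi$, not constant modulo $p$, with $\mathcal L\phi\equiv0\pmod p$.

(ii) If $\tau$ is invertible in a ring $R\subset\mathbb Q$, then every difference $y_i-y_j$ is an $R$-linear combination of the entries of $\mathcal Ly$.

*Proof.* Delete the last row and column of $\mathcal L$. By the matrix-tree theorem, the remaining matrix has determinant $\tau$. For (i), take a nonzero vector in its kernel modulo $p$ and append a zero. The last equation holds because the rows of $\mathcal L$ sum to zero. For (ii), subtract $y_N$ from all entries of $y$ and invert the matrix over $R$. $\bullet$

### B. Problem Statement

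The agents have states $x_i\in\mathbb R^n$ and obey
$$\dot x_i=Ax_i+BF\sum_{j\in\mathcal N_i}(x_i-y_{ji}),\qquad \dot y_{ji}=Ay_{ji}. \tag{1}$$
Throughout, $(A,B)$ is controllable and $\omega=\max\operatorname{Re}\lambda(A)>0$.

The vector $y_{ji}$ is the model of agent $j$ held by agent $i$. A packet $(x_j(t'),t')$ that reaches agent $i$ at time $t$ sets
$$y_{ji}(t)=e^{A(t-t')}x_j(t'). \tag{2}$$
Delays lie in $[0,d]$ and may depend on the packet and the link. Packets are applied on arrival, and simultaneous arrivals are applied in the order sent. The initial states $x_i(0)$ and initial models $y_{ji}(0)=y_j^0$ are arbitrary.

In a *rule with $M$ cells*, each agent measures its state at the clock times $0,h,2h,\dots$. At each of these times it may write the measurement, with its stamp, into any of $M$ initially empty cells. It may also broadcast either the measurement or the content of a nonempty cell. Ordinary periodic event triggers have $M=0$. The decisions may depend on any information whatever.

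Let $\bar y_i$ be the average of the models held by agent $i$, and let $z_i=x_i-\bar y_i$. Between arrivals,
$$\dot z_i=H_iz_i,\qquad H_i=A+N_iBF. \tag{3}$$
The gain is *locally stabilizing with rate* $\beta>0$ if $\|e^{H_it}\|\le Ce^{-\beta t}$ for some $C$, all $i$ and all $t\ge0$.

The gains in [1] have this property. They are $F=-c_1B^TP$, where $c_1\ge2/\lambda_2(\mathcal L)$, $P>0$ and
$$PA+A^TP-2PBB^TP+2\alpha P<0. \tag{4}$$
Since $\lambda_2(\mathcal L)\le2\min_iN_i$, we have $c_1N_i\ge1$, and so $PH_i+H_i^TP<-2\alpha P$. Thus the rate is $\alpha$, which controllability allows to be arbitrarily large.

The *disagreement* is $\rho(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The *delay margin* $d_M^*$ is the supremum of those $d$ for which some locally stabilizing gain and some rule with $M$ cells keep $\rho$ bounded, for every initial condition and every delay pattern in $[0,d]$.

In [1] the input is also held between clock times, and delays are rounded to multiples of $h$. We call this *sampled actuation*. It is treated in a remark after Theorem 2 and in Theorem 5.

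## III. Consensus with Settled Measurements

Suppose that every measurement were taken after the transient (3) had vanished. It would then equal $\bar y_i$. Removing the common factor $e^{At}$ leaves the following game.

Each agent has a public number $Y_i$ and $M$ initially empty cells. In a *round*, all agents act simultaneously. Agent $i$ keeps $Y_i$, publishes $(WY)_i$ in its place, or publishes the content of a nonempty cell. It may also write $(WY)_i$ into any of its cells.

The graph is *$M$-solvable in $r$ rounds* if one sequence of $r$ rounds makes $Y$ a constant vector for every initial $Y$.

**Theorem 1.** If $\mathcal G$ is $M$-solvable for some $M$, then (P) holds. If (P) holds, then $\mathcal G$ is $4$-solvable.

*Proof.* See the Appendix.

## IV. Synchronization under Arbitrary Bounded Delays

A winning sequence can be played by the actual agents if the rounds are long enough.

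**Theorem 2.** Let $\mathcal G$ be $M$-solvable in $r$ rounds, and let the gain be locally stabilizing with rate $\beta>r\omega$. There is a schedule with $M$ cells, fixed in advance, that makes $O(\log t)$ broadcasts in $[0,t]$ and has the following property. For every $d$, every delay pattern in $[0,d]$ and every initial condition, $\rho(t)\to0$ exponentially, at a rate independent of $d$.

*Proof.* Choose $\omega'>\omega$ with $\gamma=\beta-r\omega'>0$. Then choose $\varepsilon>0$ with $\varepsilon\omega'<\gamma/(r+1)$.

The schedule is divided into blocks. Block $l$ begins at time $t_l$ and has rounds $0,\dots,r$, each of length
$$T_l=h\lceil(1+\varepsilon)^l\rceil .$$
Round $0$ is idle. At the start of rounds $1,\dots,r$ the agents play the winning sequence, using their measurements in place of $(WY)_i$. The number of broadcasts up to time $t$ is $O(\log t)$.

For large $l$ we have $T_l>d$, so each packet arrives within its own round. From some block on, all neighbors of an agent therefore hold the same model of it at the start of each round.

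Fix such a block and write $T=T_l$. Let $\delta_l$ be the diameter of the set of all states and models at time $t_l$. Subtracting a solution of $\dot x=Ax$ from all states, models and measurements preserves (1) and (2). We may thus assume that all states and models have norm at most $\delta_l$ at time $t_l$. Earlier cell contents are never read. Below, $C$ may depend on $d$ but not on $T$.

During the first $d$ time units of a round, each link delivers at most one packet. The largest norm among the states, the models and the cell contents propagated to the present grows by at most a factor $C$. For the rest of the round, the models follow $e^{At}$ and (3) holds.

By induction, this largest norm is at most $Ce^{k\omega'T}\delta_l$ up to time $t_l+kT$, and
$$\|z_i(t_l+kT)\|\le Ce^{-\beta T}e^{(k-1)\omega'T}\delta_l,\qquad 1\le k\le r+1. \tag{5}$$

If these vectors $z_i$ were zero, the agents would play the game exactly, and all states and models would agree at $t_{l+1}$. A measurement error made in round $k$ is subsequently only copied, averaged and propagated by $e^{At}$. By the end of the block it grows by at most $Ce^{(r+1-k)\omega'T}$. Hence (5) gives
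$$\delta_{l+1}\le Ce^{-\gamma T_l}\delta_l .$$

For $t\in[t_l,t_{l+1}]$ it follows that
$$\log\rho(t)\le-\frac{\gamma t_l}{r+1}+\omega'(t_{l+1}-t_l)+O(l).$$
Since $t_{l+1}/t_l\to1+\varepsilon$, the choice of $\varepsilon$ proves the claim. $\bullet$

*Remark.* Under sampled actuation, (3) becomes $z_i(t+h)=\hat H_iz_i(t)$, where
$$\hat H_i=e^{Ah}+N_i\int_0^he^{At}dt\,BF .$$
The theorem and its proof remain valid if $\|\hat H_i^k\|\le Ce^{-\beta kh}$ with $\beta>r\omega$.

*Remark.* If $d$ is known, one can start with $T_l>d$. All inter-event times then exceed the delay bound, as required in [1]. The schedule is designed from the whole graph, and both $r$ and the transients may be large.

## V. Limits of Arbitrary Transmission Rules

If the game cannot be won, a nonzero rational disagreement survives any number of rounds. This does not by itself limit the actual system. A rule could use small transients to cancel that remainder, and the best decay rate of a family of matrix products can be discontinuous under perturbation [15].

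We show that random arrival times prevent such cancellations for all rules at once. As in the fractional moment method [16], the random variables are integrated one at a time.

**Lemma 2.** Let $m\ge1$ and $s=1/(2m)$, and write $\partial=d/dt$. Suppose that $f:\mathbb R\to\mathbb C$ satisfies
$$\prod_{l=1}^m(1-\mu_l^{-1}\partial)f=c,$$
where $c\ne0$ is a constant and all $|\mu_l|\ge\omega$. Then, on every interval $I$ of length $T$,
$$\frac1T\int_I|f|^{-s}\le\Lambda|c|^{-s},\qquad \Lambda=C_m\Big(1+\frac1{\omega T}\Big)^{1/2},$$
where $C_m\ge1$ depends only on $m$.

*Proof.* See the Appendix.

**Theorem 3.** Suppose that $\mathcal G$ is not $M$-solvable. For each $d>0$ there are a random delay pattern in $[0,d]$ and a constant $c>0$ with the following property. For every locally stabilizing gain, and for almost every delay pattern and initial condition, all rules with $M$ cells satisfy both statements below.

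(a) If $\omega d\ge C_0\log(2+1/(\omega h))$, then $\limsup_{t\to\infty}t^{-1}\log\rho(t)\ge\omega/4$. Here $C_0$ depends only on $\mathcal G$, $n$ and $M$.

(b) If $\rho$ is bounded, then at least $ct$ broadcasts occur in $[0,t]$ for all large $t$.

*Proof.* Put $T=d/2$, $m=nN$ and $s=1/(2m)$. Let $\theta_0=0$, and let $\theta_k$, $k\ge1$, be independent and uniform on $((k-1)T,kT)$. Call $[\theta_{k-1},\theta_k)$ *window* $k$. Deliver all packets sent in window $k$ at time $\theta_k$. All delays are then less than $d$.

*Step 1: Description of a run.* On $[\theta_k,\theta_{k+1})$ we can write
$$y_{ji}(t)=e^{At}Y_j(k),\qquad x_i(t)=e^{At}(WY(k))_i+e^{H_it}\zeta_i(k). \tag{6}$$
Continuity of $x_i$ gives
$$\zeta_i(k)=\zeta_i(k-1)-E_i(\theta_k)\big(WY(k)-WY(k-1)\big)_i, \tag{7}$$
where $E_i(\theta)=e^{-H_i\theta}e^{A\theta}$. A measurement taken at time $t'$ in window $k$ has the normalized value
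$$e^{-At'}x_i(t')=(WY(k-1))_i+e^{-At'}e^{H_it'}\zeta_i(k-1). \tag{8}$$
If agent $i$ broadcasts in window $k$, then $Y_i(k)$ is the normalized value of its last packet. Otherwise $Y_i(k)=Y_i(k-1)$.

A *plan* of length $K$ specifies the following for each window $k\le K$ and each agent:

- its last broadcast, which is absent, a measurement, or the content of a cell written in an earlier window;
- the last measurement written into each cell, if there is one.

Measurements are identified by clock times in $[(k-2)T,kT]$. Each window thus allows at most
$$Q=(M+2+d/h)^{N(M+1)}$$
choices. Let $|\sigma|$ be the number of windows in which the plan $\sigma$ is not idle.

For a fixed plan, use (6)–(8) as *definitions* for all $\theta_1,\dots,\theta_K$, even if a specified measurement time falls outside its window. This defines a real linear map $\Phi_\sigma$ from the initial data $g=(x(0),y^0)$ to the vector $(x_i(KT)-x_1(KT))_i$. Every actual run, under any rule, agrees with one of these plans.

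*Step 2: One plan.* Choose $A\xi=\lambda\xi$ with $\operatorname{Re}\lambda=\omega$ and $\|\xi\|=1$. Apply $\Phi_\sigma$ to the possibly complex data
$$y^0=\phi\otimes\xi,\qquad x(0)=(W\phi)\otimes\xi, \tag{9}$$
where $\phi$ is a coordinate vector. For these data, $\zeta(0)=0$.

If all matrices $E_i$ in (7) are replaced by zero, the plan becomes a play of the game. Then $Y(K)=(U\phi)\otimes\xi$, where $\Delta^{|\sigma|}U$ is an integer matrix. The rows of $WU$ are not all equal, since otherwise one more round would win. We can therefore choose $\phi$ and a vertex $v$ with
$$|(WU\phi)_v-(WU\phi)_1|\ge\Delta^{-|\sigma|-1}.$$

Let $f_k$ be the value of $\xi^*(x_v(KT)-x_1(KT))$ when the matrices $E_i(\theta_1),\dots,E_i(\theta_k)$ are replaced by zero for all $i$. Then
$$|f_0|\le\sqrt{N+1}\,\|\Phi_\sigma\|,\qquad |f_K|\ge e^{\omega KT}\Delta^{-|\sigma|-1}.$$

In the computation of $f_{k-1}$ we have $\zeta(k-1)=0$. The entries of $Y(k-1)$ and $Y(k)$, and the cell contents after window $k$, are multiples of $\xi$ that do not depend on $\theta_k$. The rest of the recursion is linear. Therefore
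$$f_{k-1}=f_k+\sum_i\psi_i\,e^{(\lambda I-H_i)\theta_k}\xi, \tag{10}$$
where $f_k$ and the row vectors $\psi_i$ depend only on $\theta_{k+1},\dots,\theta_K$. If window $k$ is idle, all $\psi_i$ vanish.

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of the matrices $\lambda I-H_i$. Their real parts exceed $\omega$. By the Cayley–Hamilton theorem, Lemma 2 applies to (10) with $c=f_k$. Integrating over $\theta_1,\theta_2,\dots$ in this order gives
$$\mathbb E|f_0|^{-s}\le\Lambda^{|\sigma|}|f_K|^{-s}.$$

Now let $g$ be an independent standard Gaussian vector. For a fixed real matrix $\Phi$, the norm $\|\Phi g\|$ is at least $\|\Phi\|$ times the modulus of a standard normal variable. Since $s<1$, we obtain
$$\mathbb E\|\Phi_\sigma g\|^{-s}\le C(\Lambda\Delta^s)^{|\sigma|}e^{-s\omega KT}. \tag{11}$$

*Step 3: All plans.* Put
$$\kappa=\min\{1,s\omega T/4\},\qquad \varepsilon=\frac{\kappa}{Q\Lambda\Delta^s}<1 .$$
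At most $\binom KjQ^j$ plans have $|\sigma|=j$. Hence (11) yields
$$\mathbb E\sum_\sigma\varepsilon^{|\sigma|}\|\Phi_\sigma g\|^{-s}\le C(1+\kappa)^Ke^{-s\omega KT}\le Ce^{-3s\omega KT/4}.$$
By Markov's inequality and the Borel–Cantelli lemma, the sum is almost surely at most $e^{-s\omega KT/2}$ for all large $K$. For those $K$, every run and every plan $\sigma$ that reproduces it satisfy
$$\sqrt N\,\rho(KT)\ge\varepsilon^{|\sigma|/s}e^{\omega KT/2}. \tag{12}$$

For (a), use $|\sigma|\le K$. If $\omega T\ge4/s$, then
$$\log(1/\varepsilon)\le C+N(M+1)\log(M+2+d/h),$$
where $C$ depends only on $\mathcal G$ and $n$. For large $C_0$, the hypothesis of (a) makes this at most $s\omega T/4$. The right side of (12) is then at least $e^{\omega KT/4}$.

For (b), suppose that $b$ broadcasts occur before $KT$. Delete from the plan all writes that are not read within it. This does not change $\Phi_\sigma$. Each broadcast reads at most one write, so the new plan has $|\sigma|\le2b$. If $\rho$ is bounded, (12) gives
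$$b\ge\frac{s\omega KT}{4\log(1/\varepsilon)}-O(1).\qquad\bullet$$

Theorems 1–3 together answer the question of the Introduction.

**Corollary.** In the setting of Section II, for every $M\ge0$, we have $d_M^*=\infty$ if and only if $\mathcal G$ is $M$-solvable. For $M\ge4$, this is equivalent to (P).

The logarithm in Theorem 3(a) cannot be removed. A fast clock lets an agent measure at a chosen point of its transient.

**Theorem 4.** Let $n=1$ and $M\ge5$. For every connected graph there is $c_0>0$ such that $d_M^*\ge c_0\,\omega^{-1}\log(1/(\omega h))$ whenever $\omega h$ is small enough.

*Proof.* By the Corollary we may assume $\tau\ge2$. Add one move to the game. When exactly one agent publishes, a neighbor may store its old average plus the fraction $1/\tau$ of the change in that average. The remark after the proof of Theorem 1 shows that this enlarged game can be won with five cells on every connected graph. Let $r$ be the number of rounds.

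Choose
$$BF=-\kappa,\qquad \kappa=6(r+1)\omega,\qquad d=\kappa^{-1}\log\frac1{\omega h}.$$
Use rounds whose length is a multiple of $h$ in $[2d,3d]$. Repeat a block made of one idle round and the winning sequence.

Multiply all states and models by $e^{-\omega t}$. Each state then relaxes toward the average of its models at rate $\kappa N_i$. All values stay in the interval spanned by the states and models at the start of the block. Let $\delta$ be the length of this interval.

To make the new move, agent $i$ waits $(\kappa N_i)^{-1}\log(\tau/(\tau-1))$ after the arrival and measures at the next clock time. For small $\omega h$, this happens within the round. Every measurement in the block then differs from the one prescribed by its move by at most $(\kappa Nh+e^{-\kappa d})\delta$.

Averaging does not amplify errors, so the normalized diameter at the end of the block is at most $C\omega h\,\delta$, with $C$ depending only on the graph. Undoing the normalization multiplies this by at most $e^{3(r+1)\omega d}=(\omega h)^{-1/2}$. Each block is therefore a contraction when $\omega h$ is small. $\bullet$

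The proof of Theorem 3 needs arrival times that are not rounded to the clock. Under sampled actuation we prove a weaker converse, for schedules fixed in advance.

**Theorem 5.** Consider sampled actuation on a graph that violates (P), and fix $A$, $h$ and $M$. There is a finite $d$ with the following property. For every gain with Schur stable matrices $\hat H_i$, and every schedule fixed in advance, there is an initial condition for which the supremum of $\rho(t)$ over all times and all delay patterns bounded by $d$ is infinite.

*Proof.* Let $m=nN$, let $T$ be a large multiple of $h$, and put $d=2T$. Deliver all packets sent in $[(k-1)T,kT)$ at one clock time $\theta_k\in[kT,(k+1)T)$.

At most $N(M+1)$ measurements taken in $[kT,(k+1)T)$ affect the trajectory. They are those sent last and those left in cells. For large $T$, some $m+1$ consecutive clock times in this interval contain none of them. Restrict $\theta_k$ to these times, and write $\theta_k=\bar\theta_k-l_kh$ with $0\le l_k\le m$. The order of the arrivals and the relevant measurements is now fixed.

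Take a prime $p\mid\tau$ with $p\nmid\Delta$, and use the data (9) with $\phi$ from Lemma 1(i). Choose $v$ with $\phi_v\not\equiv\phi_1\pmod p$. Define $f_k$ as before, at time $(K+1)T$, by deleting the transients caused by the first $k$ arrivals.

With all transients deleted, each normalized value at agent $i$ is $\xi$ times an element of $\Delta^{-K-1}\mathbb Z$ that is congruent to $\phi_i$ modulo $p$. Hence $|f_K|\ge e^{\omega KT}\Delta^{-K-1}$. In place of (10) we have
$$f_{k-1}=f_k+\sum_i\psi_i(e^{-\lambda h}\hat H_i)^{l_k}\xi .$$

Let $\chi(z)=\sum_l\chi_lz^l$ be the product of the characteristic polynomials of the matrices $e^{-\lambda h}\hat H_i$. Its roots have modulus at most $e^{-\omega h}$, and
$$\sum_l\chi_l\,f_{k-1}\big|_{l_k=l}=\chi(1)f_k .$$
Some choice of $l_k$ therefore gives
$$|f_{k-1}|\ge\frac{|\chi(1)|}{\sum_l|\chi_l|}|f_k|\ge\tanh^m(\omega h/2)\,|f_k| .$$

Choose $l_K,\dots,l_1$ in turn. If $e^{\omega T}\tanh^m(\omega h/2)>\Delta$, the resulting $|f_0|$ tends to infinity with $K$. The real or the imaginary part of (9) is the required initial condition. $\bullet$

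## VI. Examples

The example in [1] has four agents on a path, $\omega=0.125$, and a delay bound of $0.014$ seconds. This graph is $0$-solvable in three rounds. Let agents $\{1,4\}$ publish their averages, then $\{2,3\}$, and then $\{1,4\}$ again. With $a=(y_2+y_3)/2$, the public values become
$$(y_2,y_2,y_3,y_3),\qquad (y_2,a,a,y_3),\qquad (a,a,a,a).$$
By Theorem 2, any gain obtained from (4) with $\alpha>0.375$ synchronizes system (1) under every bounded delay. No stored measurements are needed.

For $M\ge4$, the Corollary gives the following classification.

| Graph | $\tau$ | Delay margin |
|---|---|---|
| Any tree | $1$ | infinite |
| Complete bipartite $K_{a,b}$ | $a^{b-1}b^{a-1}$ | infinite |
| Ring on $N$ vertices | $N$ | infinite exactly when $N$ is a power of two |
| Complete graph, $N\ge3$ | $N^{N-2}$ | finite |
| Triangle with one pendant vertex | $3$ | infinite |

Closing a three-vertex path into a triangle thus creates a finite delay margin. Attaching a fourth agent to one corner removes it again.

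## VII. Conclusions

For unstable agents with continuous, stable local loops and clocked transmissions, the control law of [1] tolerates all bounded delays exactly when an averaging game on the graph can be won. With at least four cells, the criterion is the arithmetic property (P). The same criterion separates logarithmically many broadcasts from a necessary positive rate.

We have not given a closed-form criterion for fewer than four cells, where (P) remains necessary. Under sampled actuation, our converse does not cover state-dependent rules.

## Appendix

*Proof of Theorem 1.*

**Necessity.** Suppose that $p\mid\tau$ and $p\nmid\Delta$. Start the game from the vector $\phi$ of Lemma 1(i). All values lie in $\mathbb Z[1/\Delta]$ and can be reduced modulo $p$. Since $W\phi\equiv\phi$, every value published or stored by agent $i$ is congruent to $\phi_i$. The public values never agree.

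**Sufficiency.** For $N=2$, one agent publishes its average. Let $N\ge3$ and $R=\mathbb Z[1/\Delta]$.

It suffices to make any one given rational vector constant. Indeed, a sequence of rounds acts by a rational matrix that fixes constant vectors, so we can treat the columns of the accumulated matrix one after another.

Number the cells $0,1,2,3$. First, every agent publishes its average and writes it into cell $0$, where it stays. Call the resulting vector $y$, and assume that it is not constant. The moves commute with affine changes of scale. We may therefore assume that $y$ is an integer vector whose differences have greatest common divisor $1$. All later values lie in $R\cap[\min y,\max y]$.

*Step 1: Values and levels.* We count cells as in register allocation for expression trees [17]. For $l\in\{0,1,2\}$, call $x$ a *value of level $l$ at $i$* if $x=y_i$, or if some sequence of rounds starting from $Y=y$ ends with $(WY)_i=x$ and uses only cells $1,\dots,l$ as working space. The only value of level $-1$ at $i$ is $y_i$. Publishing cell $0$ restores $Y=y$ at any time. The following rule holds.

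> If one neighbor of $i$ has a value of level $l$, and the other neighbors have values of level $l-1$, then their average has level $l$ at $i$.

For $l\ge1$, compute the value of level $l$ first and the others afterwards. Keep each result, unless it is already in cell $0$, in cell $l$ of its own agent. Then publish them together. For $l=0$, the first neighbor publishes its value while the others publish cell $0$.

The *weight* of a walk $(i_0,\dots,i_k)$ is $w=1/(N_{i_0}\cdots N_{i_{k-1}})$. We can *carry* a value $x$ from $i_k$ to $i_0$ by averaging successively along the walk, with entries of $y$ as all other inputs. The result is $wx$ plus a constant, and its level is unchanged if that level is at least $0$.

*Step 2: Sums.* Fix a vertex $u$ with distinct neighbors $v,v'$. Fix also a *tour*, meaning a closed walk from $u$ that visits every vertex. Follow each of the walks $(u,v,u,v',u)$ and $(u,v',u,v,u)$ by the tour. The two closed walks have the same weight $1/q$, and $R=\mathbb Z[1/q]$.

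Carry values $x$ and $x'$ at $u$ along these two walks, and let them meet in the final average at $u$. This gives
$$x\circ x'=\text{const}+(x+x')/q .$$
The result has level $l+1$ if $x$ has level $l+1$ and $x'$ has level $l$.

Let $x_1,\dots,x_k$ have level $l\in\{0,1\}$ at $u$. Then we obtain values of level $l+1$ of the two forms
$$b_k+\sum_{\nu=1}^kq^{-\nu}x_\nu,\qquad\qquad b_k'+q^{-k}\sum_{\nu=1}^kx_\nu, \tag{13}$$
where $b_k$ and $b'_k$ do not depend on the $x_\nu$. The first is $(\cdots(y_u\circ x_k)\circ\cdots)\circ x_1$. For the second, first carry each $x_\nu$ around a closed walk of weight $1/q$ exactly $k-\nu$ times.

*Step 3: Exact corrections.* We claim that there is an integer $S$ with the following property. For every $k$ there is a constant $B_k$ such that each number
$$B_k+t,\qquad t\in q^{-k}\mathbb Z\cap[0,1), \tag{14}$$
is a sum of $S$ values of level $1$ at $u$.

Consider the additive group generated by the differences of level-$0$ values at $u$. Carrying shows that it is closed under division by $q$, so it is an ideal of $R$. Carrying $y_j$ and $(Wy)_j$ to $u$ shows that it contains a unit multiple of each $(\mathcal Ly)_j$. By (P) and Lemma 1(ii), it contains all differences $y_i-y_j$, and hence it contains $1$.

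Write $1=\sum_{\nu=1}^{S_0}(g_\nu-g'_\nu)$ with level-$0$ values $g_\nu,g'_\nu$. Put $S=(q-1)S_0$ and $G=(q-1)\sum_\nu g'_\nu$. Each of the numbers $G,G+1,\dots,G+q-1$ is then a sum of $S$ values of level $0$.

Expand $t=\sum_{\nu=1}^kt_\nu q^{-\nu}$ in base $q$, and write each $G+t_\nu$ as such a sum. Apply the first form in (13) separately to each of the $S$ positions in these sums. The results add up to $t$ plus a constant that depends only on $k$. This proves the claim.

*Step 4: Approximate agreement.* Let $y^+$ and $y^-$ be the entrywise maximum and minimum of $y$ and $Wy$. Each can be reached from $y$ in one round, so all entries of $W^\ell y^\pm$ have level $0$. Moreover,
$$W^\ell y^\pm=\tfrac12W^\ell(I+W)y\pm\tfrac12W^\ell|Wy-y| .$$
The first term tends to a constant vector $c\mathbf 1$, also on bipartite graphs. We have $Wy\ne y$, and $\limsup_\ell(W^\ell)_{ij}>0$ for all $i,j$. Hence there is $\eta>0$ such that, for each $i$ and infinitely many $\ell$,
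$$(W^\ell y^-)_i<c-\eta,\qquad (W^\ell y^+)_i>c+\eta. \tag{15}$$

Let $\Omega=\max y-\min y$. For each $i$, fix a walk $\pi_i$ from $i$ to $u$ of weight $1/r_i<\eta/\Omega$. Each $r_i$ is an integer. Put $J=S\max_ir_i$.

Expand $(W^\ell y^-)_i$ as a tree of averages whose leaves are the walks of length $\ell$ from $i$. Replace the subtree at the end of $\pi_i$ by the second form in (13) with $J$ inputs, all equal to $y_u$ for now. This changes the value at the root by less than $\eta$.

Switch the remaining leaves from $y^-$ to $y^+$, one at a time, in lexicographic order. By (15), the root value passes from below $c$ to above $c$. No two adjacent vertices both have degree one, so each switch changes the root value by at most $\Omega\,2^{-\lfloor\ell/2\rfloor}$. For large $\ell$ we can therefore stop at a value
$$a_i\in R\cap[c,\,c+q^{-J}).$$

In a subtree hanging off $\pi_i$, each node has at most one child with leaves of both kinds. Its other children have level $0$. By Step 1, these subtrees have level $1$. The root thus has level $2$ whenever the $J$ inputs have level $1$.

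*Step 5: Exact agreement.* Put $a=\max_ia_i$ and $t^{(i)}=q^J(a-a_i)$. For some common $k$, all $t^{(i)}$ lie in $q^{-k}\mathbb Z\cap[0,1)$. By (14), $B_k+t^{(i)}$ is a sum of $S$ values of level $1$.

In tree $i$, replace $r_iS$ of the $J$ inputs by $r_i$ copies of each of these values. The root value becomes
$$a_i+q^{-J}\big(B_k+t^{(i)}-Sy_u\big)=a+q^{-J}(B_k-Sy_u),$$
which does not depend on $i$. The agents compute these level-$2$ values one after another, keep them in cell $3$, and publish them together. $\bullet$

*Remark.* Suppose that the extra move of Theorem 4 and a fifth cell are available. On one edge of the tour, pass a value $x$ from $j$ to $i$ as follows. Agent $j$ keeps $x$ in its fifth cell, all agents publish cell $0$, and then $j$ alone publishes $x$. Agent $i$ stores
$$(Wy)_i+\frac{x-y_j}{\tau N_i}$$
in its fifth cell and publishes it, and the carrying continues. This replaces $q$ by $q\tau$ and does not change any level. The proof then works over $R=\mathbb Z[1/(\Delta\tau)]$, where $\tau$ is invertible without assuming (P).

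*Proof of Lemma 2.* We use the Turán–Nazarov inequality [18]. If $g(t)=\sum_{l=0}^mc_le^{\nu_lt}$ and $E\subset[0,1]$ has positive measure, then
$$\sup_{[0,1]}|g|\le e^{\max_l|\operatorname{Re}\nu_l|}\,(C/|E|)^m\sup_E|g|,$$
where $C$ is an absolute constant. By continuity, this holds for all solutions of $\prod_{l=0}^m(\partial-\nu_l)g=0$, including the case of repeated roots.

Suppose that all $|\nu_l|\le1$ and $g\ne0$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. The set where $|g|\le\delta\|g\|$ has measure at most $C\delta^{1/m}$. Compactness of the set of roots and of the normalized initial data gives $\|g'\|\le C\|g\|$. Since $s=1/(2m)$, it follows that
$$\int_0^1|g|^{-s}\le C\big(\|g\|+\|g'\|\big)^{-s}, \tag{16}$$
with $C$ depending only on $m$.

Order the $\mu_l$ by decreasing modulus. Put $g_0=f$ and $g_l=g_{l-1}-g'_{l-1}/\mu_l$, so that $g_m=c$. The function $g_{l-1}$ solves a constant-coefficient equation of order $m+1$ whose characteristic roots have modulus at most $|\mu_l|$.

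Divide $I$ into $\lceil|\mu_l|T\rceil$ equal pieces. Their length $b$ satisfies
$$1\le\frac1{|\mu_l|b}\le1+\frac1{\omega T}.$$
Let $g$ be the restriction of $g_{l-1}$ to one piece, rescaled to $[0,1]$. Then (16) applies to $g$, and on that piece
$$|g_l|\le\Big(1+\frac1{\omega T}\Big)\big(\|g\|+\|g'\|\big).$$
Summing over the pieces gives
$$\int_I|g_{l-1}|^{-s}\le C\Big(1+\frac1{\omega T}\Big)^s\int_I|g_l|^{-s}.$$
Applying this for $l=1,\dots,m$ proves the lemma. $\bullet$
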